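# Sharp Thresholds for Deterministic and Zero-Error Silhouette Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The *silhouette* scores a $k$-clustering of $n$ elements, both element by element (local silhouette) and on average (global silhouette). Evaluating it exactly takes $\Theta(n^2)$ distance computations. Sarpe et al. showed that, for fixed $k$, a near-linear number suffices for any constant additive error $\varepsilon$, provided that a failure probability $\delta>0$ is accepted. We study what is possible when $\delta=0$, for algorithms that access the data only through distances between its elements.

For general metrics and fixed $k\ge2$, we prove the following. (*i*) The expected number of distance computations needed for local estimation is quadratic if $\varepsilon<4/5$, and $O(n)$ if $\varepsilon>4/5$. (*ii*) For deterministic algorithms, this number is $\Theta(n^{1+1/h})$ when $1-\frac1{4h-3}\le\varepsilon<1-\frac1{4h+1}$, for every integer $h\geq1$. (*iii*) For global estimation, the expected number is quadratic if $\varepsilon<\frac34-\frac1{16k-24}$, and $O(n)$ if $\varepsilon>3/4$. The last bound counts distance computations only, not running time.

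In contrast, for metrics of negative type, which include $\ell_p$ for $1\le p\le2$, we obtain any error $\varepsilon$ deterministically with $O(nk/\varepsilon^2)$ distance computations. For each $p>2$ and unbounded dimension, the quadratic barrier returns at a constant error.

## 1 Introduction

Internal validation measures judge a clustering from the distances between the clustered elements alone. The silhouette [14] is among the most popular. It assigns to each element a score in $[-1,1]$, which is positive when the element is closer, on average, to its own cluster than to any other. Its definition involves all pairwise distances, so on large datasets it must be approximated.

Two kinds of approximation are available. Deterministic shortcuts, such as the simplified silhouette [9], come with no error guarantee. The sampling algorithm of Sarpe, Altieri, Pietracaprina, Pucci and Vandin [15] works in every metric. It estimates all scores within $O(\varepsilon)$ using $O(nk\varepsilon^{-2}\log(nk/\delta))$ distance computations, but fails with probability $\delta$ and does not report when this happens. It is natural to ask whether this algorithm can be derandomized, or at least made to certify its output.

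We show that in general metrics it cannot, and we locate the accuracy at which a subquadratic guarantee becomes possible. An element's score cannot be certified to within less than $\pm4/5$. For instance, a subquadratic run may be unable to rule out either the score $0.79$ or the score $-0.79$. Averaging over all elements helps only slightly: for large $k$, the threshold moves to $3/4$.

**Our contributions.** All results concern algorithms that learn about the data only by querying distances between its elements.

- For general metrics and fixed $k$, we determine the deterministic complexity of local estimation, up to constants, for every fixed error $\varepsilon<1$ (Theorem 1). The exponent drops at $\varepsilon=4/5,\,8/9,\,12/13,\dots$. With $n^{1+o(1)}$ queries, no deterministic method has an asymptotically better worst-case error than the constant estimate $0$.
- For randomized algorithms that never fail, we show that the complexity of local estimation jumps from $\Theta(n^2)$ to $O(nk)$ at $\varepsilon=4/5$ (Theorem 2). Below this threshold, the factor $\log(1/\delta)$ in the local bound of [15] is necessary until the cost becomes quadratic.
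- We show that the corresponding threshold for the global silhouette lies between $\frac34-\frac1{16k-24}$ and $\frac34$ (Theorem 3). Thus $3/4$ is the best constant that holds for all fixed $k$.
- For metrics of negative type, we remove both the failure probability and the logarithmic factor from the local bound of [15]. We also prove a matching zero-error lower bound, and show that the result does not extend to $\ell_p$ for any $p>2$ (Theorem 4).

Section 2 fixes the model, and Section 3 reviews earlier work. Section 4 contains the results and their proofs. Section 5 lists open questions.

## 2 Preliminaries

Let $d$ be a metric on a set $V$ of $n$ elements, and let $\mathcal C=\{C_1,\dots,C_k\}$ be a partition of $V$ into $k\ge2$ nonempty clusters. For nonempty $X\subseteq V$, write
$$\mu_X(e)=\frac1{|X|}\sum_{x\in X}d(e,x).$$
For an element $e$ of a cluster $C$ with $|C|\ge2$, let
$$a(e)=\frac{|C|}{|C|-1}\,\mu_C(e),\qquad b(e)=\min_{C_j\ne C}\mu_{C_j}(e),\qquad s(e)=\frac{b(e)-a(e)}{\max\{a(e),b(e)\}}.$$
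If $|C|=1$, then $s(e)=0$. The global silhouette is $s(\mathcal C)=\frac1n\sum_e s(e)$.

We use two consequences of the triangle inequality. For all $x,y,z\in V$ and every permutation $\pi$ of $X$,
$$|\mu_X(x)-\mu_X(y)|\le d(x,y)\le\mu_X(x)+\mu_X(y),\tag{1}$$
$$\frac1{|X|}\sum_{x\in X}d(x,\pi(x))\le2\mu_X(z).\tag{2}$$

An algorithm is given $\mathcal C$ and may adaptively *query* the distance between any two elements. A *zero-error* algorithm may toss coins, but its output must always meet the required accuracy. Its *cost* is its expected number of queries on the worst input. Deterministic algorithms are a special case.

A metric is *consistent* with a run if it agrees with all the answers received. With the same coin tosses, the algorithm performs the same run on every consistent metric. Hence a zero-error algorithm with error $\varepsilon$ cannot stop while two consistent metrics give the estimated quantity values that are more than $2\varepsilon$ apart.

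In Theorems 1–3, $\varepsilon$ and $h$ are fixed, and hidden constants may depend on them. Lower bounds are for sufficiently large $n$.

## 3 Related work

The guarantees of [15] and of its conference version [1] rest on the sampling scheme of Chechik, Cohen and Kaplan [6], and have a positive failure probability. We know of no earlier deterministic or zero-error query bounds for approximating the silhouette in general metrics.

The closest results concern two other problems.

- For the average of all pairwise distances, Barhum, Goldreich and Shraibman [2] obtain ratio $2h$ deterministically with $O(n^{1+1/h})$ queries. Eskenazis, Mendel and Naor [8] prove that this trade-off is optimal.
- For the metric 1-median, Chang [3, 4] establishes the same trade-off. He also shows [5] that zero-error algorithms reach any ratio above $2$ at linear cost, and need quadratic cost below $2$.

We borrow several of these ideas. Lemma 1 adapts the routing argument of [2, 3] and the matching certificate of [5]. Estimating an average distance through a pivot appears in [7]. The bounded-degree graph kept by our adversary, and the planting of an element at distance $1/2$ from many others, come from [4].

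The silhouette needs two further ingredients. The local lower bound must move one element towards one cluster and away from another at the same time, which we achieve by making the two clusters antipodal. The global upper bound must control an average of ratios, with a nearest cluster that varies from element to element. It follows from three inequalities relating any two consistent metrics (Lemma 4).

The algorithm of Theorem 4 combines standard tools, namely Maurey's sampling argument and merge-and-reduce [11]. Deterministic kernel coresets of size $O(\varepsilon^{-2})$ are known [10], as is a deterministic $O(n/\varepsilon^2)$ bound for the Euclidean average distance [2]. Our Euclidean hard instance resembles the coreset lower bound of [13]. Related configurations in $\ell_p$ are studied in [12].

## 4 Methods

Sections 4.1 and 4.2 treat local and global estimation in general metrics. Section 4.3 treats restricted classes of metrics.

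### 4.1 Estimating the local silhouettes

**Problem 1.** Given $\mathcal C$ and $\varepsilon$, output values $\hat s(e)$ with $|\hat s(e)-s(e)|\le\varepsilon$ for all $e\in V$.

For an integer $h\ge1$, let $\varepsilon_h=1-\frac1{4h-3}$.

**Theorem 1.** *Consider Problem 1 in general metrics, with $2\le k\le n/2$.*

1. *A deterministic algorithm achieves error $\varepsilon_h$ with $O(n^{1+1/h}+nk)$ queries.*
2. *Every deterministic algorithm with error $\varepsilon<\varepsilon_{h+1}$ has cost $\Omega(n^{1+1/h})$.*

**Theorem 2.** *Consider Problem 1 in general metrics, with $2\le k\le n/2$.*

1. *If $\varepsilon>4/5$, there is a zero-error algorithm of cost $O(nk)$.*
2. *If $\varepsilon<4/5$, every zero-error algorithm has cost $\Omega(n^2)$. Moreover, every algorithm that fails with probability at most $\delta\in(0,1/16]$ makes $\Omega(\min\{n^2,n\log(1/\delta)\})$ queries in the worst case.*

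#### 4.1.1 Algorithms

The first step is to find an element of a set, called its *hub*, that is provably central.

**Lemma 1.** *Let $X\subseteq V$ have $N\geq1$ elements.*

*(a) For each integer $g\ge1$, a deterministic procedure with $O(gN^{1+1/g})$ queries returns $c\in X$ and a number $U$ such that every consistent metric satisfies*
$$\mu_X(c)\le U,\qquad \frac1N\sum_{x\in X}\mu_X(x)\le U,\qquad U\le2g\min_{z\in V}\mu_X(z).$$

*(b) For each $\eta\in(0,1]$, a randomized procedure with $O(N/\eta^2)$ expected queries returns $c\in X$ such that every consistent metric satisfies $\mu_X(c)\le(2+\eta)\min_{z\in V}\mu_X(z)$.*

*Proof.* The case $N=1$ is trivial. Otherwise, identify $X$ with $\mathbb Z_N$.

(a) Let $q=\lceil N^{1/g}\rceil$. Query all pairs $\{x,x+tq^i\}$ with $0\le t<q$ and $0\le i<g$. For $0\le u<N$, write $u=\sum_{i<g}t_iq^i$ in base $q$, and walk from $x$ to $x+u$ by adding one term at a time. The length of this walk is known from the queries.

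Let $U(x)$ be the average of this length over $u$, so that $\mu_X(x)\le U(x)$. Let $c$ minimize $U(x)$, and let $U$ be the average of $U(x)$. For fixed $u$ and uniform $x$, each step applies a fixed shift to a uniform element. By (2), $U\le2g\mu_X(z)$ for every $z$.

(b) Draw $c$ and $u$ independently and uniformly. Compute $\mu_X(c)$ and $\beta_u=\frac1N\sum_xd(x,x+u)$. Repeat until $\mu_X(c)\le(1+\eta/2)\beta_u$. The guarantee then follows from (2).

The variables $\mu_X(c)$ and $\beta_u$ have the same mean $\Delta$, and $\beta_u\le2\Delta$ by (2). Let $\theta=\eta/5$, and apply Markov's inequality to $\mu_X(c)$ and to $2\Delta-\beta_u$. The independent events $\mu_X(c)\le(1+\theta)\Delta$ and $\beta_u\ge(1-\theta)\Delta$ each have probability at least $\theta/(1+\theta)$. Together they imply the stopping condition. So the expected number of trials is $O(\eta^{-2})$. ∎

**Lemma 2.** *Given estimates $\hat\mu_C(e)\in[\mu_C(e),R\mu_C(e)]$ for all clusters $C$, one can compute $s(e)$ within $1-1/R$.*

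*Proof.* Assume that $e$ is not alone in its cluster. Then $s(e)=\psi(b(e)/a(e))$, where $\psi(x)=(x-1)/\max\{1,x\}$ is increasing and $\psi(1/x)=-\psi(x)$. The estimates give a number $x$ with $b(e)/a(e)\in[x/R,xR]$. Output the midpoint of $[\psi(x/R),\psi(xR)]$.

By symmetry, assume $x\ge1$. If $x\le R$, this interval has length $2-(x+1/x)/R\le2-2/R$. Otherwise it has length $(R-1/R)/x\le1-R^{-2}\le2-2/R$. ∎

Once all distances from a hub $c$ of $X$ have been queried, (1) gives, for every $e\in V$,
$$\mu_X(e)\le d(e,c)+\mu_X(c)\le\mu_X(e)+2\mu_X(c).\tag{3}$$

**Zero-error algorithm.** Apply Lemma 1(b) to each cluster, and use the middle term of (3) as the estimate. Lemma 2 applies with $R=5+2\eta$, and the cost is $O(nk+n/\eta^2)$. Taking $\eta$ small proves Theorem 2(1).

**Deterministic algorithm.** For $h=1$, query all pairs. For $h\ge2$, split the clusters into at most $k+n^{1/h}$ blocks in total, each of size at most $\lceil n^{1-1/h}\rceil$. Apply Lemma 1(a) to each block with $g=h-1$, and query all distances from the hubs. This takes $O(n^{1+1/h}+nk)$ queries.

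For each block, (3) gives an estimate with ratio $4g+1=4h-3$. Averaging over the blocks of a cluster, weighted by size, preserves this ratio. Lemma 2 now proves Theorem 1(1).

#### 4.1.2 Proof of Theorem 1(2)

Fix a small $\eta>0$, and then a small $\gamma>0$ depending on $\eta$ and $h$. Consider a deterministic algorithm of cost $Q\le\gamma n^{1+1/h}$.

**Building the instance.** Let $Z$ consist of $k-2$ elements, each forming its own cluster. Split the remaining elements into sets $T,A,B$ with $|T|=\lceil\eta n\rceil$ and $|A|,|B|\ge n/5$. The other two clusters are $A\cup T$ and $B$. Put
$$W=A\cup B,\qquad \alpha=h+\tfrac12,\qquad D=\lceil n^{1/h}\rceil .$$
Let $\sigma=1$ on $A$ and $\sigma=-1$ on $B$.

The adversary keeps a graph $P$ on $W$, initially empty. A vertex is *open* if its degree is less than $D$. Let $P^+$ be $P$ together with all edges between open vertices. A query on distinct $x,y$ is answered as follows.

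- If it involves $Z$, the answer is $2\alpha$.
- If it involves $T$ but not $Z$, the answer is $\alpha$.
- If $x,y\in W$, let $r=\min\{h,\operatorname{dist}_{P^+}(x,y)\}$. The answer is $r$ if $\sigma(x)=\sigma(y)$, and $2\alpha-r$ otherwise. If $r<h$, a shortest $x$–$y$ path of $P^+$ is added to $P$.

The open vertices form a clique of $P^+$, so a shortest path contains at most two of them. Each query therefore adds at most one new edge to $P$, and this edge joins open vertices. Thus $P$ has at most $Q$ edges and maximum degree at most $D$. Also, $P$ only grows and $P^+$ only shrinks.

From now on, $P$ denotes the final graph. Let $\rho=\min\{h,\operatorname{dist}_P\}$, which is a metric on $W$. By the monotonicity just noted, every queried pair in $W$ satisfies
$$r=\rho(x,y)=\min\{h,\operatorname{dist}_{P^+}(x,y)\}.\tag{4}$$

Define $d_0$ on all pairs by the three rules above, with $\rho$ in place of $r$. It agrees with all answers. It is also a metric:

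- A triangle meeting $Z$ has two sides equal to $2\alpha$, the largest value.
- Any other triangle meeting $T$ has two sides equal to $\alpha$, and a third side at most $2\alpha$.
- Inside $A$ or inside $B$, we have $d_0=\rho$.
- If $\sigma(x)=\sigma(y)\ne\sigma(z)$, the two sides at $z$ differ by at most $\rho(x,y)$, and each exceeds $h\ge\rho(x,y)$.

**Moving one element.** Some $e\in T$ occurs in at most $2Q/|T|$ queries. Let $S\subseteq W$ be the set of elements of $W$ queried with $e$. Let $\lambda(x)$ be the distance in $P$ from $x$ to the set of open vertices, and define
$$\ell(x)=\min\big\{\operatorname{dist}_P(x,S),\ \max\{0,h-\lambda(x)\}\big\}\in[0,h].$$
Distances to empty or unreachable sets are infinite. We claim that every queried pair in $W$ satisfies
$$|\ell(x)-\ell(y)|\le\rho(x,y),\qquad \ell(x)+\ell(y)\le2\alpha-\rho(x,y).\tag{5}$$
The first inequality holds because $\ell$ takes values in $[0,h]$ and changes by at most $1$ along each edge of $P$. The second is clear if $\ell(x)=0$ or $\ell(y)=0$. Otherwise $\ell(x)+\ell(y)\le2h-\lambda(x)-\lambda(y)$, while (4) gives $\rho(x,y)\le\lambda(x)+\lambda(y)+1$. This proves (5).

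For each sign, define $f_\pm=\alpha\pm\sigma\ell$ on $W$, $f_\pm=\alpha$ on $T\setminus\{e\}$, and $f_\pm=2\alpha$ on $Z$. All these values lie in $[1/2,2\alpha]$. Every queried pair avoiding $e$ satisfies
$$|f_\pm(x)-f_\pm(y)|\le d_0(x,y)\le f_\pm(x)+f_\pm(y).\tag{6}$$
This is immediate for pairs meeting $T\cup Z$. If $\sigma(x)=\sigma(y)$, the left side is $|\ell(x)-\ell(y)|$ and the right side is at least $2\alpha-\ell(x)-\ell(y)$. If $\sigma(x)\ne\sigma(y)$, the left side is $\ell(x)+\ell(y)$ and the right side is at least $2\alpha-|\ell(x)-\ell(y)|$. In both cases, (6) follows from (5).

Form a weighted graph from the queried pairs avoiding $e$, with lengths $d_0$, and all pairs $\{e,x\}$, with lengths $f_\pm(x)$. Let $d_\pm$ be its shortest-path metric. The left inequality of (6) gives $d_\pm(e,x)=f_\pm(x)$.

Consider a queried pair $\{x,y\}$ avoiding $e$. A path between its ends that avoids $e$ has length at least $d_0(x,y)$, since $d_0$ is a metric. So does a path through $e$, by the right inequality of (6). Finally, $\ell=0$ on $S$, so the queried distances from $e$ are preserved. Hence both $d_+$ and $d_-$ are consistent with the run.

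**Comparing the silhouettes.** We have $\ell(x)=h$ unless $x$ is not open or $\operatorname{dist}_P(x,S)<h$. The number of such exceptions is at most
$$\frac{2Q}D+\frac{2Q}{\eta n}\,hD^{h-1}\le\Big(2+\frac{h2^h}\eta\Big)\gamma n\le\eta n.$$
Under $d_-$, therefore, $a(e)=\frac12+O(h\eta)$ and $b(e)=2h+\frac12-O(h\eta)$. Under $d_+$, these two estimates are exchanged. As $\eta\to0$, the two values of $s(e)$ tend to $\varepsilon_{h+1}$ and $-\varepsilon_{h+1}$. For small $\eta$ they differ by more than $2\varepsilon$, so the algorithm errs on one of the two metrics. ∎

#### 4.1.3 Proof of Theorem 2(2)

Take $h=1$ in the construction above. Then $\rho=1$ on all distinct pairs, so $d_0$ does not depend on the algorithm. The argument applies to each run on $d_0$ separately. It shows that every run of a zero-error algorithm on $d_0$ makes more than $\gamma n^2$ queries.

Now allow failure probability $\delta$, and suppose the algorithm always makes at most $Q\le\eta^2n^2/4$ queries. For $h=1$, inequalities (5) and (6) hold for all pairs and every $\ell:W\to\{0,1\}$. So replacing the distances from $e$ in $d_0$ by $f_\pm$ yields a metric. Choose $e\in T$ and the sign uniformly, and set each $\ell(x)$ to $0$ independently with probability $\eta$.

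Fix the coins and consider the run on $d_0$. With probability at least $1/2$, the element $e$ occurs in at most $t=4Q/(\eta n)\le\eta n$ queries. Given such an $e$, the function $\ell$ vanishes on all its partners in $W$ with probability at least $\eta^t$. Independently, $\ell$ has at most $2\eta n$ other zeros with probability at least $1/2$.

When all these events occur, both signs produce the same run as $d_0$, and for small $\eta$ the output is wrong for one of them. Hence $\delta\ge\eta^t/8$, which gives $Q=\Omega(n\log(1/\delta))$. ∎

### 4.2 Estimating the global silhouette

**Problem 2.** Given $\mathcal C$ and $\varepsilon$, output a value within $\varepsilon$ of $s(\mathcal C)$.

Averaging the local estimates gives error $4/5$, but this is not optimal.

**Theorem 3.** *Consider Problem 2 in general metrics.*

1. *For fixed $k\ge2$ and $\varepsilon<\frac34-\frac1{16k-24}$, every zero-error algorithm has cost $\Omega(n^2)$.*
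2. *For $\varepsilon>3/4$ and every $k\geq2$, there is a zero-error algorithm of cost $O(nk^2)$, and a deterministic algorithm of cost $O(n^{3/2}+nk^2)$. No bound on their running time is claimed.*

#### 4.2.1 Proof of Theorem 3(1)

**Building the instance.** Let $J=k-1$ and fix a small $\eta>0$. The clusters are $B_1,\dots,B_J$, each of size $\lceil\eta n/J\rceil$, and a cluster $A$ containing all other elements. Let $B=\bigcup_jB_j$. The metric $d_0$ equals $1$ inside $A$ and inside $B$, and $3/2$ between them.

Suppose a run on $d_0$ makes at most $\eta^3n^2$ queries. Split $A$ evenly into $A_1,\dots,A_J$. Define $d_+$ and $d_-$ to equal $d_0$ on the queried pairs and inside $B$. On the other pairs, with $i\ne j$, use these values:

| | inside $A_j$ | $A_i$ to $A_j$ | $A_j$ to $B_j$ | $A_i$ to $B_j$ |
|---|---|---|---|---|
| $d_+$ | $1/2$ | $1/2$ | $2$ | $2$ |
| $d_-$ | $1$ | $2$ | $1/2$ | $3/2$ |

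Under $d_+$, distances inside $A$ or inside $B$ lie in $[1/2,1]$, and distances between them lie in $[3/2,2]$. So $d_+$ is a metric.

Under $d_-$, a triangle with no side $1/2$ has all sides in $[1,2]$. A side of length $1/2$ joins some $x\in A_j$ to some $y\in B_j$. For a third element $z$, the pair $(d_-(z,x),d_-(z,y))$ is:

- $(1,\,1\pm\frac12)$ if $z\in A_j$;
- $(1\pm\frac12,\,1)$ if $z\in B_j$;
- $(\frac32\pm\frac12,\,\frac32)$ if $z\in A\setminus A_j$;
- $(\frac32,\,1)$ if $z\in B\setminus B_j$.

The two entries always differ by $1/2$, so $d_-$ is a metric too.

**Comparing the silhouettes.** At most $2\eta n$ elements occur in more than $\eta^2n$ queries. For every other $e\in A$, up to errors $O(k\eta)$, the pair $(a(e),b(e))$ equals $(\frac12,2)$ under $d_+$ and $(2-\frac1J,\frac12)$ under $d_-$. These elements form a $1-O(\eta)$ fraction of $V$. Up to $O(k\eta)$, the two global silhouettes are therefore
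$$\frac34\qquad\text{and}\qquad\frac{J}{4J-2}-1=-\frac34+\frac1{8k-12}.$$
For small $\eta$ they differ by more than $2\varepsilon$. So no run of a zero-error algorithm on $d_0$ stops within $\eta^3n^2$ queries. ∎

#### 4.2.2 Algorithm

Assume $\varepsilon\le1$, and let $\eta=(\varepsilon-3/4)/3$.

**Phase 1.** Find a hub of each cluster, and query all distances from it. The deterministic algorithm uses Lemma 1(a) with $g=2$. The zero-error algorithm uses Lemma 1(b).

**Phase 2.** For each ordered pair of clusters $(A,B)$, including $A=B$, query a fixed set of pairs given by Lemma 3 below.

**Phase 3.** Output the midpoint between the infimum and the supremum of $s(\mathcal C)$ over all consistent metrics.

**Lemma 3.** *There is a set $E\subseteq A\times B$ of at most $\lceil(|A|+|B|)k/\eta^2\rceil$ pairs with the following property. For every $Y\subseteq A$ with $|Y|\ge\eta|A|/k$, all but at most $\eta|B|$ elements $x\in B$ have a* partner *$y\in Y$, meaning that $(y,x)\in E$.*

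*Proof.* Draw the stated number of pairs independently and uniformly. A fixed rectangle $Y\times X$ with $|Y|\ge\eta|A|/k$ and $|X|>\eta|B|$ is missed with probability at most $\exp(-|A|-|B|)$. There are at most $2^{|A|+|B|}$ rectangles, so some outcome meets them all. ∎

Phase 2 makes $O(nk^2/\eta^2)$ queries, so the costs are as claimed in Theorem 3(2).

#### 4.2.3 Proof of Theorem 3(2)

Let $d$ and $d'$ be any two consistent metrics, and mark quantities computed from $d'$ with a prime. It suffices to prove
$$s'(\mathcal C)-s(\mathcal C)\le\tfrac32+6\eta .$$
We prove this bound for the average over each cluster $A$ separately. Singletons contribute $0$, so let $N=|A|\ge2$. Write $\mathbb E$ for the average over $A$.

Let $z\in A$ minimize $a'$. Rescale both metrics by the same factor so that $a'(z)=1$. Then $a'\ge1$ on $A$. Define
$$q(e)=d'(e,z)+1+20\eta,\qquad M=\frac{\mathbb E\,b'}{1+8\eta}.$$
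Note that $\mathbb E\,q\le2+20\eta$.

**Lemma 4.** *The following hold.*

1. *$\mathbb E\,a\le4+2\eta$.*
2. *$a(e)\le q(e)+2b(e)$ for all but at most $\eta N$ elements $e\in A$.*
3. *$M\le a'(e)+3b(e)$ for all but at most $\eta N$ elements $e\in A$.*

*Proof.* Let $c$ be the hub of $A$. The two metrics agree on all distances from $c$. In both versions of Phase 1, $\mu'_A(c)\le4\mu'_A(z)\le4$. By (1),
$$d(c,y)=d'(c,y)\le4+a'(y)\le5a'(y)\qquad(y\in A).\tag{7}$$

*Part 1.* In the deterministic version, $\mathbb E\,\mu_A\le U\le4\mu'_A(z)$. In the zero-error version, $\mathbb E\,\mu_A\le2\mu_A(c)=2\mu'_A(c)\le(4+2\eta)\mu'_A(z)$. Multiply by $N/(N-1)$.

For the other two parts, let $A_j$ be the set of elements of $A$ whose nearest other cluster under $d$ is $C_j$, breaking ties arbitrarily. By (1),
$$d(e,y)\le b(e)+b(y)\qquad(e,y\in A_j).\tag{8}$$
Given a function $\varphi$ on $A$ and an element $e\in A_j$, let $Y(e)=\{y\in A_j:\varphi(y)\le\varphi(e)\}$. Call $e$ *good* if $|Y(e)|\ge\eta N/k$.

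In each $A_j$, the elements that are not good all lie in $Y(e)$, where $e$ is one of them with the largest value of $\varphi$. So at most $\eta N$ elements of $A$ are not good. We prove each inequality for all good elements, with a suitable $\varphi$.

*Part 2.* Take $\varphi(y)=b(y)+d'(y,z)$, and let $e$ be good. By Lemma 3, all but $\eta N$ elements $x\in A$ have a partner $y\in Y(e)$. For these, $d(y,x)=d'(y,x)$, so (8) gives
$$d(e,x)\le b(e)+b(y)+d'(y,z)+d'(z,x)\le2b(e)+d'(e,z)+d'(z,x).$$
For the remaining $x$, we pass through the hub. Since $d'(z,c)\le5$ by (7),
$$d(e,x)\le d'(e,c)+d'(c,x)\le d'(e,z)+d'(z,x)+10 .$$
Sum over $x\ne e$ and divide by $N-1\ge N/2$. This gives $a(e)\le2b(e)+d'(e,z)+1+20\eta$.

*Part 3.* Take $\varphi(y)=a'(y)+3b(y)$, and let $e\in A_j$ be good. Put $B=C_j$, and let $y^*$ minimize $b$ on $Y(e)$. We have
$$\mathbb E\,b'\le\mathbb E\,\mu'_B=\frac1{|B|}\sum_{x\in B}\mu'_A(x).$$
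If $x\in B$ has a partner $y\in Y(e)$, then (1), (8) and $b(y^*)\le b(y)$ give
$$\begin{aligned}\mu'_A(x)&\le a'(y)+d(y,x)\\&\le a'(y)+b(y)+b(y^*)+d(y^*,x)\\&\le\varphi(e)-b(y^*)+d(y^*,x).\end{aligned}$$
At most $\eta|B|$ elements $x$ have no such partner. For these, (7) gives
$$\mu'_A(x)\le4+d(c,x)\le9a'(y^*)+d(y^*,x)\le9\varphi(e)-b(y^*)+d(y^*,x).$$
The average of $d(y^*,x)$ over $x\in B$ is exactly $b(y^*)$. Hence $\mathbb E\,b'\le(1+8\eta)\varphi(e)$. ∎

**Combining the inequalities.** Let
$$F(e)=\min\Big\{1,\frac{b(e)}{a(e)}\Big\}+\min\Big\{1,\frac{a'(e)}{b'(e)}\Big\}.$$
The definition of the silhouette gives $s'(e)-s(e)\le2-F(e)$.

Put $w=a$ if $M\ge4$, and $w=q+2$ if $M<4$. In either case, $\mathbb E\,w\le4+20\eta$. By Lemma 4 and the elementary Lemma 5 in Appendix A, all but $2\eta N$ elements of $A$ satisfy
$$F(e)+\frac{w(e)}{16}+\frac{b'(e)}{4M}\ge1 .$$
The left side is nonnegative for the remaining elements. Averaging gives
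$$\mathbb E\,F\ge1-2\eta-\frac{4+20\eta}{16}-\frac{1+8\eta}4\ge\frac12-6\eta .$$
Thus $\mathbb E(s'-s)\le\frac32+6\eta$, and Phase 3 has error at most $\frac34+3\eta=\varepsilon$. ∎

### 4.3 Estimation in restricted metrics

A metric has *negative type* if its elements can be identified with vectors of a Euclidean space so that $d(x,y)=\|x-y\|^2$. Every finite subset of $\ell_p$ with $1\le p\le2$ has negative type [16]. In particular, this covers the Euclidean and Manhattan distances. Below, the dimension is unrestricted, and algorithms still see only distances.

**Theorem 4.** *Consider Problem 1.*

1. *For metrics of negative type and every $\varepsilon\in(0,1)$, there is a deterministic algorithm of cost $O(nk/\varepsilon^2)$.*
2. *For Euclidean metrics, $0<\varepsilon\le1/16$ and $2\le k\le n/2$, every zero-error algorithm has cost $\Omega(\min\{n^2,nk/\varepsilon^2\})$.*
3. *For every finite $p>2$ there is $\tau_p>0$ with the following property. For fixed $k\ge2$ and $\varepsilon<\tau_p$, every zero-error algorithm for $\ell_p$ metrics has cost $\Omega(n^2)$. One can take $\tau_3>0.37$.*

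*The hidden constants in parts 1 and 2 are absolute.*

*Proof of part 1.* For a probability measure $\nu$ on $V$, let $\bar\nu$ be its mean vector, and let $\operatorname{Var}\nu=\mathbb E_{x\sim\nu}\|x-\bar\nu\|^2$. Write
$$\mu_\nu(e)=\mathbb E_{x\sim\nu}\,d(e,x)=\|e-\bar\nu\|^2+\operatorname{Var}\nu .$$
For independent $x\sim\nu$ and $x'\sim\nu'$, we have $\mathbb E\,d(x,x')=\|\bar\nu-\bar\nu'\|^2+\operatorname{Var}\nu+\operatorname{Var}\nu'$. So variances and distances between means can be computed from the distances within the supports.

An *$(s,\theta)$-reduction* queries all pairs in the support of $\nu$. It then replaces $\nu$ by a measure $\nu'$ on at most $s$ of these points such that
$$\operatorname{Var}\nu'+\theta s\|\bar\nu'-\bar\nu\|^2\le(1+\theta)\operatorname{Var}\nu .\tag{9}$$
Such a measure exists: for the empirical measure of $s$ independent draws, the left side has expectation $(1-1/s+\theta)\operatorname{Var}\nu$.

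If $\theta s\ge1+1/\theta$, a reduction multiplies the second moment $\operatorname{Var}\nu+\|\bar\nu\|^2$ by at most $1+\theta$. This follows from (9) and the inequality $\|\bar\nu'\|^2\le(1+\theta)\|\bar\nu\|^2+(1+1/\theta)\|\bar\nu'-\bar\nu\|^2$.

Let $m=\lceil(480/\varepsilon)^2\rceil$. Start from the uniform measure on a cluster $C$. Place the origin at its mean, and let $v^2$ be its variance. At level $i=0,1,\dots$, put $s_i=8^im$ and proceed as follows.

- If the support has more than $32s_i$ points, split it into as few groups of size at most $32s_i$ as possible. Apply an $(s_i,2^{-i})$-reduction to the conditional measure on each group, keeping the mass of the group.
- Otherwise, apply one $(m,1)$-reduction, call the result $\nu$, and stop.

Each level before the last shrinks the support by a factor of at least $16$. So level $i$ makes at most $32|C|m2^{-i}$ queries, and the total is $O(|C|m)$.

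Until the last step, the second moment is at most $v^2\prod_{i\geq0}(1+2^{-i})\le5v^2$. By (9) and convexity, level $i$ moves the mean by at most $2^{-i}v\sqrt{10/m}$, except for the last step, which moves it by at most $v\sqrt{10/m}$. Hence
$$\|\bar\nu\|\le10v/\sqrt m,\qquad\operatorname{Var}\nu\le10v^2 .$$

Let $c$ be the point of the support of $\nu$ closest to $\bar\nu$, so that $\|c\|\le11v$. Compute $\mu_C(c)$ exactly, and estimate $\mu_C(e)$ by $\mu_\nu(e)-\mu_\nu(c)+\mu_C(c)$. Since $\mu_C(e)=\|e\|^2+v^2$, the error is
$$2|\langle e-c,\bar\nu\rangle|\le\frac{20v(\|e\|+11v)}{\sqrt m}\le\frac{240}{\sqrt m}\,\mu_C(e)\le\frac\varepsilon2\,\mu_C(e).$$
After dividing the estimates by $1-\varepsilon/2$, Lemma 2 gives error at most $\varepsilon$. The total cost is $O(nkm)$. ∎

*Proof of part 2.* Let $m=\min\{\lfloor1/(256\varepsilon^2)\rfloor,\lfloor n/(2k)\rfloor\}$. Take $k-1$ clusters of size $m$, and a cluster $A$ containing the remaining elements, so that $|A|\ge n/2$. Let the elements be orthonormal vectors. All silhouettes are then $0$.

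Suppose a run makes fewer than $|A|(k-1)m/2$ queries. Then there are $e\in A$ and a subset $X$ of some other cluster, of size $u\ge m/2$, such that no pair $\{e,x\}$ with $x\in X$ was queried. Replace $e$ by the unit vector
$$\frac1{\sqrt2}\Big(e+\frac1{\sqrt u}\sum_{x\in X}x\Big).$$
Only the distances from $e$ to $X$ change. They are multiplied by $(1-1/\sqrt{2u})^{1/2}\le1-1/\sqrt{8u}$. In this consistent metric,
$$s(e)\le-\frac{u}{m\sqrt{8u}}\le-\frac1{4\sqrt m}\le-4\varepsilon,$$
so the run cannot have stopped. The cost is therefore $\Omega(nkm)$. ∎

*Proof of part 3.* Let $K=2^{p-1}>2$. Take $k$ clusters whose sizes differ by at most one, and let all distances equal $K^{1/p}$. In a run with at most $\gamma n^2$ queries, some element $e$ occurs in at most $2\gamma n$ of them.

Let $X\subseteq V\setminus\{e\}$ be any set of elements not queried with $e$, and let $S=V\setminus(X\cup\{e\})$. Embed $V$ in $\ell_p$ using three blocks of coordinates.

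- In the first block, the elements of $S$ are independent uniform signs, viewed as unit vectors of $L_p$ over a finite probability space. All other elements are $0$.
- In the second block, the elements of $X$ are distinct basis vectors scaled by $(K/2)^{1/p}$. All other elements are $0$.
- The third block is one coordinate. It equals $0$ on $S$, $(K/2-1)^{1/p}$ on $X$, and $-(K-1)^{1/p}$ at $e$.

The $p$-th power of every distance is $K$, except between $e$ and $X$. There it is $K\lambda_p^p$, where
$$K\lambda_p^p=\frac K2+\Big((K-1)^{1/p}+(K/2-1)^{1/p}\Big)^p\ge2K-2>K .$$
So this metric is consistent with the run. Put $\tau_p=1-1/\lambda_p>0$. For $p=3$ we have $\lambda_3>1.6$.

If $X$ consists of all elements of $e$'s cluster not queried with $e$, other than $e$ itself, then $s(e)=-\tau_p+O(k\gamma)$. If $X$ consists of all such elements of the other clusters, then $s(e)=\tau_p-O(k\gamma)$. For small $\gamma$, these values differ by more than $2\varepsilon$. ∎

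## 5 Conclusions

In general metrics, the failure probability in the guarantees of [15] is essential. Without it, subquadratic algorithms cannot go below error $4/5$ for the local silhouette or, as $k$ grows, below $3/4$ for the global one. Both constants are sharp. In metrics of negative type, the failure probability can be removed at no asymptotic cost relative to their local bound.

We leave three questions open: (*i*) the exact global threshold for each fixed $k$, which Theorem 3 locates within $1/(16k-24)$; (*ii*) an efficiently computable replacement for Phase 3 of the global algorithm; and (*iii*) the deterministic trade-off for the global silhouette with $o(n^{3/2})$ queries.

## A Technical tools

**Lemma 5.** *Let $a,b,a',b',q,M>0$ satisfy $a'\ge1$, $a\le q+2b$ and $M\le a'+3b$. Put $w=a$ if $M\ge4$, and $w=q+2$ otherwise. Then*
$$\min\Big\{1,\frac ba\Big\}+\min\Big\{1,\frac{a'}{b'}\Big\}+\frac w{16}+\frac{b'}{4M}\ge1 .$$

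*Proof.* We may assume that both minima are less than $1$. Put $r=\sqrt{a'/M}$. The AM–GM inequality gives $a'/b'+b'/(4M)\ge r$. So we may assume $r<1$, and it remains to show that $b/a+w/16\ge1-r$. The hypotheses give
$$3b\ge M(1-r^2),\qquad M\ge r^{-2}.$$

*Case $M\ge4$.* Here $b/a+a/16\ge\sqrt b/2$, so it suffices to prove $b\ge4(1-r)^2$. This follows from $M(1+r)\ge12(1-r)$. For $r\ge1/2$, that inequality holds because $M\ge4$. For $r\le1/2$, it holds because $M\ge r^{-2}$ and $12r^2(1-r)\le3r\le1+r$.

*Case $M<4$.* Here $1/2<r<1$, so $r=(1+3t^2)^{-1/2}$ for some $t\in(0,1)$, and $b\ge t^2$. Since $b/a\ge b/(q+2b)\ge t^2/(q+2t^2)$,
$$\frac ba+\frac{q+2}{16}\ge\frac{t^2}{q+2t^2}+\frac{q+2t^2}{16}+\frac{1-t^2}8\ge\frac t2+\frac{1-t}8=\frac{1+3t}8 .$$
It remains to check that $r\ge(7-3t)/8$. This follows from
$$64-(7-3t)^2(1+3t^2)=3(1-t)^2(5+24t-9t^2)\ge0 .\qquad∎$$
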